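# FIXED-STEP ACTIVATION CLOCKS IN DIAGONAL LINEAR NETWORKS: LIMITS OF MOMENT MATCHING AND OF COMPUTATION

Claude

*Autonomous unpublished manuscript*

## Abstract

When initialization and step size vanish together, the from-start average of stochastic gradient descent (SGD) on a diagonal linear network follows the Lasso path, provided that path is monotone and the iterates stay bounded. At a fixed step, the limit is known for an axis sampler, where it is a weighted Lasso. We show that no comparable description extends to all correlated data.

For every rational step $0<\eta\le 1/100$ and every $p$, we construct a sequence of finite datasets in one fixed dimension. They share a strongly convex loss, a Lasso path that is monotone over the training horizon, and the first $p$ moments of the stochastic gradient. At one fixed rescaled time, as the initialization vanishes, the averaged iterate on the $n$th dataset concentrates near one vector if a given program accepts $n$, and near a disjointly supported vector if it rejects $n$. Hence neither finite-order moment matching nor an always-halting algorithm can locate the averaged iterate to constant $\ell_1$ accuracy on all data. These datasets depend on $\eta$ and are ill-conditioned.

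In the opposite order of quantifiers we prove a positive result. For fixed full-rank data and every sufficiently small fixed step, under a localization hypothesis, the averaged path and its clocks have deterministic limits.

## 1 Introduction

An implicit-regularization theorem replaces a training procedure by an object that can be computed without training. For diagonal linear networks, Berthier (2025) supplied such an object along the whole trajectory. With small initialization, the time average of gradient flow solves the Lasso, as long as the scaled Lasso path is monotone.

Anonymous (2027) carried this comparison to SGD. Taking logarithms of the multiplicative update gives the Lasso optimality system, perturbed by accumulated remainders called *activation clocks*. Their Corollary 6.2 shows that the clocks disappear as the step size tends to zero. Their Theorem 4.1 computes the fixed-step limit for an axis sampler. That limit is an explicit weighted Lasso, and the moment-matched diffusion misses its weights by $O(\eta)$. The fixed-step limit for correlated data is left open.

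The axis example suggests a way forward: keep more gradient moments, solve for the clocks, and obtain a corrected regularization path. We show that this cannot succeed on all data at any prescribed small step. Sampling noise can force features to activate in a chosen order, with infinitely many activations in bounded rescaled time. These activations can perform exact arithmetic on the logarithms of dormant coordinates, and the result determines which features survive.

**Contributions.**

1. **Separation at every moment order.** At any rational step $\eta\le1/100$, we give bounded datasets with the same loss and the same first $p$ gradient moments whose averaged iterates are nearly disjointly supported (Theorem 4.1).
2. **Uncomputability at a fixed loss and time.** On such a family, no always-halting algorithm approximates the small-initialization average. No computable choice of initialization is guaranteed to reach the asymptotic regime (Corollary 4.2).
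3. **Deterministic clocks below a data-dependent step.** For every full-rank dataset, localized SGD with a sufficiently small fixed step has a deterministic limiting path. No monotonicity is needed (Theorem 6.1).

**Scope.** The examples satisfy every hypothesis of Corollary 6.2 of Anonymous (2027) except $\eta\to0$. They are large and ill-conditioned, and the separation is in coefficient norm. On these data we confine the average to a small ball but do not prove that it converges. The positive theorem retains a localization assumption. We do not address the excursion bound for stochastic gradient flow that is also left open in that paper.

## 2 Related work

**Finite steps and moment matching.** Even et al. (2023) derived the exact logarithmic remainders and used them to describe the endpoint through a trajectory-dependent regularizer. Anonymous (2027) placed them in a pathwise comparison. Both descriptions refer to the realized trajectory. For the averaged path, Theorem 4.1 shows that this reference cannot in general be replaced by a computable function of the data. It also applies to every surrogate built from finitely many gradient moments, including stochastic gradient flow (Ali et al., 2020) and stochastic modified equations (Li et al., 2019).

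**Computation by learning dynamics.** Online gradient descent on a chosen sequence of examples can encode polynomial-space computation (Chatziafratis et al., 2019). Continuous replicator dynamics is Turing complete (Andrade et al., 2022). Wind et al. (2023) connect diagonal networks with hardness of basis pursuit under inexactly specified inputs. Here the inputs are exact rationals, the rows are sampled independently, and the loss is the same in every instance.

**Reflected dynamics.** The closest construction is that of Gamarnik & Katz (2010). They prove that stability of a given path of a Skorokhod problem is undecidable, using a freely chosen nonsymmetric reflection matrix. They too use a cyclic block to sequence the operations. Least squares adds two obstacles: our exact interactions form a covariance matrix, and the speed of our cycle is known only approximately.

Cyclic competition goes back to May & Leonard (1975), computation in geometrically shrinking intervals appears in Asarin & Maler (1998), and simulation by recurrent networks in Siegelmann & Sontag (1995). Our occupation-measure argument follows Kurtz (1992). The positive theorem uses a result of Güntürk & Thao (2019), a norm of the kind studied by Vladimirov et al. (2000), and ideas of Kohlberg & Neyman (1981) and Karlsson (2001).

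## 3 Setup and logarithmic depths

**Data and updates.** A dataset is a finite multiset of rows $(x,y)\in\mathbb R^d\times\mathbb R$. Each step draws one row uniformly and independently. Write

$$\rho=x^\top\beta-y,\qquad G(\beta)=x\rho,\qquad H=\mathbb E[xx^\top],\qquad r=\mathbb E[xy].$$

In the rotated channels of Anonymous (2027), SGD on the product factors is

$$q^\pm_{k+1}=q^\pm_k\odot(\mathbf 1\mp\eta G_k)^{\odot2},\qquad q_0^\pm=\alpha\mathbf 1,\qquad \beta_k=q_k^+-q_k^-. \tag{3.1}$$

As long as $|\eta G_{k,i}|<1$, we have $q^+_{k,i}q^-_{k,i}\le\alpha^2$. The *positive slice* is the same recursion with $q^-\equiv0$. Both theorems below hold for either model.

**Rescaling.** Put $L=\log(1/\alpha)$ and $k(s)=\lfloor sL/(2\eta)\rfloor$. The average, the depths and the clocks are

$$\overline\beta^\alpha(s)=\frac{z(s)}s,\qquad z(s)=\int_0^s\beta_{k(t)}\,dt,$$

$$w^\pm(s)=-\frac{\log q^\pm_{k(s)}}L,\qquad \mathcal A^\pm(s)=\frac2L\sum_{j<k(s)}R(\pm\eta G_j),$$

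where $R(t)=-\log(1-t)-t$.

We call SGD *$B$-localized on $[0,S]$* if $\max_{k\le k(S)+1}\|\beta_k\|_\infty\le B$ with probability tending to one as $\alpha\downarrow0$. For localized SGD with small $\eta$, summing the logarithm of (3.1) gives the two-clock identity

$$w^\pm(s)=\mathbf 1\pm\{Hz(s)-sr\}+\mathcal A^\pm(s)+o_{\mathbb P}(1) \tag{3.2}$$

uniformly on $[0,S]$. The error consists of rounding and a martingale of variance $O(1/L)$.

## 4 Fixed SGD steps: separation at a common loss

A set of integers is recursively enumerable if some program halts exactly on its elements.

**Theorem 4.1 (Same loss, same moments, programmable output).** *Fix a rational $0<\eta\le1/100$, an integer $p\ge1$, and disjoint recursively enumerable sets $\mathsf A,\mathsf B\subset\mathbb N$. There are a dimension $d$, a rational time $S$, and two datasets $\mathcal D,\mathcal D'$ of equal size, with rational features and labels in $[0,2]$, having the following properties. Let $\mathcal D_n$ consist of $n$ copies of $\mathcal D$ and one copy of $\mathcal D'$.*

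*(i) The empirical loss and the functions $\beta\mapsto\mathbb E[G(\beta)^{\otimes i}]$, $1\le i\le p$, do not depend on $n$. Moreover $H\succ0$. The signed Lasso solution $\beta^{\rm las}(s)$ at penalty $1/s$ is nonnegative on $(0,S]$, and $s\beta^{\rm las}(s)$ is nondecreasing there.*

*(ii) For every $n$, SGD on $\mathcal D_n$ is $4$-localized on $[0,S]$. With probability tending to one, $|G_{k,i}|\le16$ throughout.*

*(iii) There are disjointly supported probability vectors $e_{\mathsf a},e_{\mathsf b}$, independent of $n$, such that as $\alpha\downarrow0$,*

$$n\in\mathsf A\ \Longrightarrow\ \mathbb P\{\|\overline\beta^\alpha(S)-e_{\mathsf a}\|_1\le0.01\}\to1,$$

$$n\in\mathsf B\ \Longrightarrow\ \mathbb P\{\|\overline\beta^\alpha(S)-e_{\mathsf b}\|_1\le0.01\}\to1.$$

Take $\mathsf A=\{1\}$ and $\mathsf B=\{2\}$. Gradient flow, full-batch gradient descent, and every process defined through the first $p$ gradient moments behave identically on $\mathcal D_1$ and $\mathcal D_2$. The two SGD averages are asymptotically at distance at least $1.98$, although each has norm at most $1.01$.

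**Corollary 4.2 (No algorithm and no computable onset).** *For each such $\eta$ and $p$, the family can be chosen so that the following hold.*

*(a) For every computable map $b:\mathbb N\to\mathbb Q^d$, some $\mathcal D_n$ satisfies $\mathbb P\{\|\overline\beta^\alpha(S)-b(n)\|_1\ge0.99\}\to1$ as $\alpha\downarrow0$.*

*(b) For every computable rational sequence $\alpha_n\in(0,1)$, some $\mathcal D_n$ satisfies $\mathbb P\{\|\overline\beta^\alpha(S)-\mathbb E\overline\beta^{\alpha_n}(S)\|_1\ge0.98\}\to1$ as $\alpha\downarrow0$.*

*Proof.* Let $\mathsf A$ and $\mathsf B$ be the codes of programs that output $0$ and $1$, respectively, on their own code. By diagonalization, no decidable set contains $\mathsf A$ and avoids $\mathsf B$. The set $\{n:\|b(n)-e_{\mathsf a}\|_1<1\}$ is decidable, so it omits an element of $\mathsf A$ or contains an element of $\mathsf B$. Since $\|e_{\mathsf a}-e_{\mathsf b}\|_1=2$, either case gives (a).

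Enumerating the finitely many row sequences computes $\mathbb E\overline\beta^{\alpha_n}(S)$ to accuracy $0.01$. Thus (a) implies (b). □

## 5 A dataset whose clocks compute

### 5.1 A nearly diagonal symmetric iteration

The first ingredient is deterministic. It is one-sided coordinate descent on a quadratic whose Hessian $I-K$ is arbitrarily close to the identity.

**Lemma 5.1 (Symmetric simulation).** *Given $\mathsf A,\mathsf B$, there is $N\ge3$ with the following property. For every rational $\nu\in(0,1)$, there are a symmetric $K\in\mathbb Q^{N\times N}$ with zero diagonal and $\sum_{g,h}|K_{gh}|\le\nu$, and vectors $\upsilon,\upsilon'\in\mathbb Q^N$ whose last two entries vanish. Start from $Y^0=(n\upsilon+\upsilon')/(n+1)$ and repeat the sweep*

$$Y_h\leftarrow\min\{Y_h,(KY)_h\},\qquad h=1,\dots,N. \tag{5.1}$$

*The iterates converge. Their limit satisfies $Y_{N-1}<Y_N$ if $n\in\mathsf A$, and $Y_{N-1}>Y_N$ if $n\in\mathsf B$.*

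The proof is in Appendix A. We apply the lemma with

$$\mu=\frac1{16N},\qquad \nu=\frac18\Big(\frac\mu2\Big)^N.$$

By positive homogeneity, we may scale $\upsilon,\upsilon'$ by a common factor so that $\|(K-I)\upsilon\|_1$ and $\|(K-I)\upsilon'\|_1$ are at most $\nu$.

### 5.2 The rows

**Coordinates.** A *unit* $u$ is a pair of coordinates $(u,1),(u,2)$. Let $e_u$ equal $1/2$ on this pair and zero elsewhere. Units are arranged in $N+3$ *groups*:

- Group $0$ contains one unit $T_0$.
- Each *ring group* $g\in\{1,\dots,N\}$ contains two units $T_g,U_g$.
- Group $\mathsf a$ contains one unit $T_*$, and group $\mathsf b$ contains one unit $U_*$.

Thus $d=4N+6$. We set $e_{\mathsf a}=e_{T_*}$ and $e_{\mathsf b}=e_{U_*}$.

**Schedule matrix.** The successor of $g\in\{0,\dots,N\}$ is $g^+=g+1$, except that $N^+=1$. Define a matrix $M$ on the groups, with zero diagonal. For $0\le g\le N$, put

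$$M_{g^+g}=-\tfrac12,\qquad M_{\mathsf ag}=M_{\mathsf bg}=-1,\qquad M_{hg}=\mu\quad\text{for ring groups }h\notin\{g,g^+\}.$$

All remaining off-diagonal entries equal $1$.

**Logic matrix.** Let $Q$ be the symmetric matrix on $\{0,1,\dots,N,*\}$ with unit diagonal whose other nonzero entries, for distinct ring indices $g,h$, are

$$Q_{gh}=-K_{gh},\qquad Q_{g0}=((K-I)Y^0)_g,\qquad Q_{*,N-1}=-\nu,\qquad Q_{*,N}=\nu.$$

Summing over unordered pairs gives $\sum_{g<h}|Q_{gh}|\le4\nu$. The input $n$ enters only through the entries $Q_{g0}$.

**Moment cancellation.** Put $\varsigma_j=j/(p+1)$ for $0\le j\le p+1$. For $j\ge1$, let $\lambda_j$ be a common positive multiple of $\prod_{l\ne j}(\varsigma_j^2-\varsigma_l^2)^{-1}$, normalized by $\sum_j|\lambda_j|\varsigma_j^2=1$. These are divided-difference weights of order $p+1$, so

$$\sum_j\lambda_j\varsigma_j^{2i}=0\quad(1\le i\le p),\qquad \sum_j\lambda_j\varsigma_j^{2i}>0\quad(i>p). \tag{5.2}$$

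**Sampling law.** Let $\epsilon>0$ be rational and sufficiently small in terms of $N$ and $\eta$. Set $S=\epsilon^{-6}$. Every row has the form

$$x_{u,1}=\xi_u+\sigma_u\zeta_u,\qquad x_{u,2}=\xi_u-\sigma_u\zeta_u,$$

where the $\sigma_u$ are independent uniform signs, independent of $(\xi,\zeta,y)$. There are three types.

- *Anchor rows* have probability $1-\epsilon^6-\epsilon^8$. Here $y=\epsilon$ and every $\xi_u=\epsilon$. Independently for each group $h$, all its units have $\zeta_u=\epsilon/2$ with probability $\gamma_h$, and all have $\zeta_u=0$ otherwise. We take $\gamma_0=\frac12$, $\gamma_h=\frac12+\frac1{64N}$ on the ring, and $\gamma_{\mathsf a}=\gamma_{\mathsf b}=1$.

- *Schedule rows* have probability $\epsilon^6$ and $y=0$. Draw a uniform group $g$ and a uniform sign $\chi$, and put $\xi_u=1+\epsilon\chi\mathbf 1\{u\in g\}$. Independently for each group $h$, all its units have $\zeta_u=1/2$ with probability $(1+\chi M_{hg})/2$, and all have $\zeta_u=0$ otherwise.

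- *Logic rows* have probability $\epsilon^8$ and $y=0$. Draw $j\ge1$ with probability proportional to $|\lambda_j|$. Obtain $Q^{(j)}$ from $Q$ by multiplying the off-diagonal entries in row and column $0$ by $\operatorname{sign}\lambda_j$. Draw signs $(\tau_0,\dots,\tau_N,\tau_*)$ with probability
$$2^{-N-2}\Big(1+\sum_{g<h}Q^{(j)}_{gh}\tau_g\tau_h\Big). \tag{5.3}$$
Give $T_g$ the values $(\xi,\zeta)=\varsigma_j(\frac{1+\tau_g}2,0)$. Give $U_g$ the values $\varsigma_j(\frac12,\frac12)$.

The law (5.3) has full support, mean zero and covariance $Q^{(j)}$. All row probabilities are rational and affine in $Y^0$. Clearing denominators for $Y^0=\upsilon$ and $Y^0=\upsilon'$ gives datasets $\mathcal D,\mathcal D'$ of equal size. Then $\mathcal D_n$ has the law above with $Y^0=(n\upsilon+\upsilon')/(n+1)$.

### 5.3 How the three types interact

Anchor rows keep the total mass near one and the two coordinates of each unit nearly equal. Schedule rows let an active group change the noise felt by other groups. The resulting clocks activate the groups in the order $0,1,\dots,N,1,\dots$, within finite total time.

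These two types affect the depths of $T_g$ and $U_g$ identically. The depth difference therefore responds only to logic rows. A visit to group $h$ performs one update (5.1) on these differences exactly, whatever the fluctuations of the active coordinates. Finally, groups $\mathsf a$ and $\mathsf b$ race to activate, and the first to arrive suppresses all others. Appendix B proves each step.

## 6 Small fixed steps: deterministic clocks

Theorem 4.1 chooses the data after the step. Reversing this order gives a positive answer to the existence question.

**Theorem 6.1 (Fixed-step limit).** *For every finite dataset with $H\succ0$ and every $B<\infty$, there is $\eta_0>0$ with the following property. Fix $0<\eta\le\eta_0$ and $S<\infty$, and suppose SGD is $B$-localized on $[0,S]$. Then $(w^\pm,z,\mathcal A^\pm)$ converges in probability, uniformly on $[0,S]$, to a deterministic Lipschitz path as $\alpha\downarrow0$.*

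*The limit is affine on a right neighborhood of every $s<S$. Given the data and $\eta$, its velocity there depends only on the set of channels with zero depth at time $s$.*

Localization is automatic on the positive slice with nonnegative features and small $\eta$. Indeed, a row can then increase $\beta_i$ only if $x_i>0$ and $\beta_i<y/x_i$. The proof of the theorem, in Appendix C, constructs a norm in which blocks of SGD steps are nonexpansive on average.

## 7 Discussion and limitations

For fixed data and a small enough step, the limiting clocks of localized SGD exist. No fixed positive step, however small, permits an algorithmic description over all bounded full-rank datasets, even with a monotone Lasso path and stable updates.

Theorem 4.1 does not contradict the weak-step comparison of Anonymous (2027), because $e_{\mathsf a}$ and $e_{\mathsf b}$ make nearly the same predictions. What is lost is the identity of the selected features. The threshold $\eta_0$ in Theorem 6.1 is not quantified here, and its correct dependence on dimension and conditioning remains open.

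## A Proof of the symmetric simulation lemma

Symbols introduced inside an appendix are local to it. Under (5.1), every coordinate is nonincreasing and $\|Y\|_\infty$ never increases. The iterates therefore converge.

### A.1 Counters as a rectified recursion

By Minsky (1967), there is a machine with finitely many counters that behaves as follows. Started with $n$ in its first counter and zero in the others, it reaches a halting state $\mathsf a$ exactly when $n\in\mathsf A$, and a halting state $\mathsf b$ exactly when $n\in\mathsf B$. Each other state either increments a counter, or tests one and decrements it if positive. The outcome determines the next state. We leave halting configurations unchanged.

Encode a configuration by state indicators $e_i$ and counter values $n_j$. If state $i$ tests counter $j$, then $(e_i-n_j)_+$ indicates that the machine is in state $i$ and finds zero. The next configuration is linear in these indicators and the current configuration. Using two alternating banks of coordinates, we obtain a rational recursion

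$$v^{k+1}=(Wv^k)_+\quad\text{in }\mathbb R^m$$

that executes one instruction every two steps.

By homogeneity, rescale $W$ so that $\|W\|_{\infty\to\infty}\le1$, and divide the initial configuration by $4(n+1)$. Then $v^k\in[0,1/4]^m$. The vector $v^0$ is a mixture of two fixed vectors with weights $n/(n+1)$ and $1/(n+1)$. If $n\in\mathsf A$, then $v^k_{\mathsf a}>0$ for some $k\ge1$, while $v^k_{\mathsf b}=0$ for all $k$. The case $n\in\mathsf B$ is symmetric.

### A.2 Rectification as a running minimum

Let $0<\lambda\le1/4$. Consider variables $u,u',u''\in\mathbb R^m$, $c\in\mathbb R^3$ and $\kappa\in\mathbb R$, and define

$$\Lambda=c_1\mathbf 1-u-u'+\lambda^2Wu'-\lambda Wu''.$$

Let $A$ be the linear map that sends

$$u'\mapsto\lambda\Lambda,\qquad u''\mapsto\lambda u',\qquad c\mapsto\lambda(c_2,c_3,c_1),\qquad\kappa\mapsto\lambda\kappa,$$

and chooses the new $u$ so that the new $\Lambda$ vanishes. After each application of $A$, replace the new $u$ by its coordinatewise minimum with the old $u$. For $v\in[0,1/4]^m$, substitution gives:

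| step | $u$ | $u'$ | $u''$ | $c$ |
|---|---|---|---|---|
| 0 | $\mathbf 1-v$ | $0$ | $0$ | $(1,1,\lambda)$ |
| 1 | $\lambda(\mathbf 1-v)+\lambda^3Wv$ | $\lambda v$ | $0$ | $(\lambda,\lambda^2,\lambda)$ |
| 2 | $\lambda^3(\mathbf 1-Wv)$ | $0$ | $\lambda^2v$ | $(\lambda^3,\lambda^2,\lambda^2)$ |
| 3 | $\lambda^3(\mathbf 1-(Wv)_+)$ | $0$ | $0$ | $\lambda^3(1,1,\lambda)$ |

The minimum has an effect only at step 3. Starting with $v=v^0$, we therefore have $\Lambda=\lambda^{3k}v^k$ at step $3k$, and $\Lambda=0$ at all other steps.

From now on, express $A$ and $\Lambda$ in the coordinates

$$Z=(u,\ u'+\kappa\mathbf 1,\ u''+\kappa\mathbf 1,\ c,\ \kappa)\in\mathbb R^D,\qquad D=3m+4.$$

With $\omega=(0,\mathbf 1,\mathbf 1,0,1)$, the table gives

$$Z^j=\kappa_0\lambda^j\omega+O(\lambda^j), \tag{A.1}$$

uniformly in $j$, $n$ and the initial value $\kappa_0$. The variables $u$ and $c$ are nonincreasing. For large $\kappa_0$, so is every other coordinate of $Z^j$.

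Let $P$ index the $u$-coordinates and $X$ the rest. Starting from $(u,0,0,0,0)$, the successive powers of $A$ have $u$-components $u$, $\lambda u-\lambda^3Wu$ and $\lambda^3Wu$, and then vanish. Hence, for a fixed matrix $\widehat A$,

$$A=\lambda\widehat A+O(\lambda^2),\qquad\widehat A_{PP}=I,\qquad((I-A)^{-1})_{PP}=(1+\lambda)I. \tag{A.2}$$

### A.3 Symmetric couplings

Put $\Gamma=(I-A)^{-1}$. Let $\widetilde\Gamma$ be the symmetric matrix that has the same $P$-columns as $\Gamma$ and has $XX$-block $(1-b\lambda)I$. It exists because $\Gamma_{PP}$ is symmetric. For fixed $b$ and small $\lambda$, define

$$J=\widetilde\Gamma^{-1}\Gamma-I=O(\lambda).$$

The $P$-columns of $J$ vanish. Since $(I+J)(I-A)=\widetilde\Gamma^{-1}$, the matrix

$$\Sigma:=A+JA+J^\top=I+J+J^\top-\widetilde\Gamma^{-1}$$

is symmetric. Expanding with (A.2) gives

$$\frac\Sigma\lambda\ \longrightarrow\ \begin{pmatrix}I&\widehat A_{PX}\\ \widehat A_{PX}^\top&bI+\widehat A_{XX}+\widehat A_{XX}^\top\end{pmatrix}\qquad(\lambda\downarrow0).$$

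Fix a rational $b$ for which this limit dominates $\frac34I$. Take $\lambda=4a^2$ with $a>0$ small and rational. Then $\Sigma-2a^2I\succ0$.

An $LDL^\top$ factorization and Lagrange's four-square theorem give $V\in\mathbb Q^{4D\times D}$ with $V^\top V=\Sigma-2a^2I$. In particular $V\omega\ne0$. Rational rotations are dense in $SO(4D)$, by the Cayley transform. We may thus rotate $V$ so that all entries of $V\omega$ are positive. By (A.1), a large rational $\kappa_0$ makes $VZ^j$ nonincreasing as well.

Use four blocks of sizes $D,D,D,4D$, followed by two scalar *monitors*. Then $N=7D+2$ does not depend on $a$. Set

$$K_{21}=aI-\frac Ja,\qquad K_{31}=aI-\frac{(JA)^\top}a,\qquad K_{32}=\frac{(JA)^\top}{a^2},\qquad K_{41}=V.$$

Couple monitors $N-1$ and $N$ to block 1 through the row vectors $-\lambda\Lambda_{\mathsf a}$ and $-\lambda\Lambda_{\mathsf b}$. Complete $K$ symmetrically, with all other blocks zero. Every entry is $O(a)$, so $\sum|K_{gh}|\le\nu$ for small $a$. Start from

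$$Y^0=(Z^0,aZ^0,aZ^0,VZ^0,0,0).$$

This vector is affine in $v^0$, as required.

First hold both monitors at zero. We claim that a sweep maps $(Z^j,aZ^j,aZ^j,VZ^j)$ to the same expression with $j+1$. Diagonal blocks of $K$ vanish, so each block may be updated at once.

- Block 1 has candidate value $(2a^2I-J^\top-JA+V^\top V)Z^j=AZ^j$. Its minimum with $Z^j$ is $Z^{j+1}$.
- Block 2 has candidate $aZ^{j+1}-J(Z^{j+1}-AZ^j)/a$. This equals $aZ^{j+1}$, because $Z^{j+1}-AZ^j$ is supported on $P$.
- Block 3 has candidate $(K_{31}+aK_{32})Z^{j+1}=aZ^{j+1}$.
- Block 4 has candidate $VZ^{j+1}$.

The last three candidates are accepted by monotonicity. This proves the claim.

### A.4 The monitors

Let $n\in\mathsf A$, and write $Y^\circ$ for the run with frozen monitors. Its candidate for monitor $N$ is always zero. Its candidate for monitor $N-1$ is negative at some time. The true run agrees with it until then, so $\Delta:=-\lim Y_{N-1}>0$.

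Both runs obey (5.1) at every $h\ne N-1$, and $|Y_{N-1}-Y^\circ_{N-1}|\le\Delta$ throughout. Induction over the updates gives $|Y_h-Y_h^\circ|\le\nu\Delta$ for all $h\ne N-1$. Hence

$$\lim Y_N\ge-\nu\Delta>-\Delta=\lim Y_{N-1}.$$

The case $n\in\mathsf B$ is symmetric. □

## B Proof of the fixed-step separation

Constants in $O(\cdot)$ and $\asymp$ are absolute when the argument involves $\epsilon$. We repeatedly use that a Lipschitz function has derivative zero almost everywhere on its zero set.

For $q\in\mathbb R^d$, write $m$ for the sum of all entries, $m_g$ for the sum over group $g$, and $\theta_g$ for the sum over unit $T_g$. Put $D_u=q_{u,1}-q_{u,2}$.

### B.1 The common loss

On a logic row, $G^{\otimes i}$ equals $\varsigma_j^{2i}$ times a function of $(\tau,\sigma,\beta)$. By (5.3), the part of its expectation that depends on $n$ carries the factor $\sum_j\lambda_j\varsigma_j^{2i}$. This vanishes for $i\le p$. The case $i=1$ and the fixed label distribution show that the loss is common.

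Suppose $x^\top q=0$ for all rows. Anchor rows force $D_u=0$ and $m=0$. Schedule rows then force every $m_g=0$, and logic rows force every $\theta_g=0$. Thus $q=0$, so $H\succ0$.

We have $r=r_0\mathbf 1$ with $r_0=(1-\epsilon^6-\epsilon^8)\epsilon^2$. By homogeneity, the positive Lasso solution is

$$\beta=(r_0-1/s)_+\beta^\circ,\qquad\beta^\circ=\operatorname*{argmin}_{v\ge0}\{\tfrac12v^\top Hv-\mathbf 1^\top v\}.$$

By uniqueness and the symmetry in each $\sigma_u$, it is equal on the two coordinates of every unit. On such vectors, $H$ acts through the entries

$$\mathbb E[\xi_u\xi_{u'}]=r_0+\epsilon^6+O(\epsilon^8)\ge r_0.$$

If $\beta\ne0$, then $H\beta-r$ equals $-1/s$ on its support. This gives $\|\beta\|_1\le1$, so every entry of $H\beta-r$ lies in $[-1/s,-1/s+O(\epsilon^8)]$. For $s\le\epsilon^{-6}$, the signed Lasso optimality conditions follow. They also hold when $\beta=0$, since then $r_0\le1/s$. This proves (i).

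### B.2 Boundedness and limiting equations

In the signed model, temporarily evaluate gradients at $q^+-\min(q^-,\sqrt\alpha\,\mathbf 1)$. Section B.3 removes this truncation. Write $q=q^+$ and $w=w^+$.

While $m\le4$ and $\alpha$ is small, we have $-1\le\rho\le8$ and $|G_i|\le16$. On a zero-label row, or on an anchor row with $m\ge2$, we have $\rho\ge-2d\sqrt\alpha$. Such a step multiplies $m$ by at most $(1+4\eta d\sqrt\alpha)^2$. Every other step starts from $m<2$ and ends with $m\le3$. There are $O(L)$ steps, so $m\le4$ throughout for small $\alpha$.

The interpolated depths are uniformly Lipschitz. The occupation measures $ds\,\delta_{q_{k(s)}}(dq)$ live on a fixed compact set. Their joint laws are therefore tight. Consider any subsequential limit, and let $\langle\cdot\rangle_s$ denote integration against its conditional law of $q$ at time $s$. Define

$$\phi(t)=-\frac{\log(1-\eta t)}\eta,\qquad f_i(q)=\mathbb E\,\phi(G_i(q)),\qquad f_{\rm m}(q)=-\mathbb E\sum_iq_i\Big(G_i-\frac\eta2G_i^2\Big).$$

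Almost surely, $w(0)=\mathbf 1$, $w\ge0$, and for almost every $s$,

$$\dot w_i=\langle f_i\rangle_s,\qquad w_i\langle q_i\rangle_s=0,\qquad\langle f_{\rm m}\rangle_s=0. \tag{B.1}$$

Indeed, up to $O(\sqrt\alpha)$, the functions $f_i$ and $f_{\rm m}$ are the drifts of $w_i$ and $m/L$ per unit of $s$. The corresponding martingales have variance $O(1/L)$. Since $m/L\to0$, the first and third equations follow. The second follows from $q_i\log q_i/L\to0$ uniformly.

It remains to study an arbitrary deterministic solution of (B.1).

### B.3 Anchor rows and the effective game

**Each unit has a single depth.** Write $\rho=\rho_0+\sigma_u\zeta_uD_u$ and average over $\sigma_u$. This gives

$$f_{u,2}-f_{u,1}=\tfrac12\mathbb E\{\Xi(\rho_0+\zeta_uD_u)-\Xi(\rho_0-\zeta_uD_u)\},$$

where $\Xi(\rho)=\phi((\xi_u-\zeta_u)\rho)-\phi((\xi_u+\zeta_u)\rho)$. The function $\Xi$ is nonincreasing, since $x/(1-\eta x\rho)$ increases with $x$.

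Where $w_{u,2}>w_{u,1}$, equation (B.1) forces $q_{u,2}=0$. Then $D_u\ge0$, so $w_{u,2}-w_{u,1}$ cannot increase. The reverse case is symmetric. Hence the two depths agree, and we call their value $w_u$. Its drift is

$$\dot w_u=\langle\mathbb E\,\varphi(\xi_u,\zeta_u,\rho)\rangle_s,\qquad\varphi(\xi,\zeta,\rho)=\tfrac12\{\phi((\xi+\zeta)\rho)+\phi((\xi-\zeta)\rho)\}. \tag{B.2}$$

On the relevant range, $\varphi$ has uniformly bounded derivatives through order two. Also $\varphi(\xi,\zeta,\rho)-\varphi(\xi,0,\rho)\asymp\eta\zeta^2\rho^2$.

**First activation.** When all depths are positive, $q=0$ and only anchor rows contribute. A unit in group $h$ then has

$$\dot w_u=-P_1+\gamma_hP_2<0,\qquad P_1\asymp\epsilon^2,\qquad P_2\asymp\eta\epsilon^4.$$

Group $0$ reaches zero first, at a time $s_0\asymp\epsilon^{-2}$. At that time

$$w_u=\omega(\gamma_h-\tfrac12),\qquad\omega=s_0P_2\asymp\eta\epsilon^2.$$

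Depths decrease whenever all of them are positive. Some depth is therefore zero at every later time.

**Pinning.** At almost every $s\ge s_0$, choose a unit with $w_u=\dot w_u=0$. Then $\langle-e_u^\top f-f_{\rm m}\rangle_s=0$. Since $\phi(t)\le t+\eta t^2$ on our range, each row contributes at least

$$\rho\,x^\top(q-e_u)-12\eta\rho^2$$

to this expression. On anchor rows $x^\top e_u=y$, so the contribution is at least $\rho^2/2$. The other rows have bounded contributions and total probability $O(\epsilon^6)$. Thus $\langle\mathbb E_{\rm anchor}\rho^2\rangle_s=O(\epsilon^6)$. Since

$$\mathbb E_{\rm anchor}\rho^2\ge\epsilon^2\Big\{(m-1)^2+\tfrac18\sum_uD_u^2\Big\},$$

we conclude that

$$\Big\langle(m-1)^2+\sum_uD_u^2\Big\rangle_s=O(\epsilon^4). \tag{B.3}$$

**Relative speeds.** In (B.2), anchor rows now contribute a term common to all units, plus $O(\epsilon^8)$. Logic rows contribute $O(\epsilon^8)$. On a schedule row, (B.3) gives $\rho=1+\epsilon\chi m_g$ up to an error of mean absolute size $O(\epsilon^2)$.

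Expand $\varphi$ around $\xi=\rho=1$ for a unit in group $h$. The constant term is common to all units, because $\zeta_u$ is marginally uniform on $\{0,1/2\}$. The $\partial_\xi$ term has mean zero, because $M_{hh}=0$. The $\partial_\rho$ term has mean

$$\frac{\epsilon\kappa}{2(N+3)}\sum_gM_{hg}m_g,\qquad\kappa=\partial_\rho\varphi(1,\tfrac12,1)-\partial_\rho\varphi(1,0,1)\in[\eta/4,\eta].$$

Put $\pi_g=\langle m_g\rangle_s/\langle m\rangle_s$ and $\varkappa=\kappa\epsilon^7/(2N+6)$. For a function $\Gamma(s)$ common to all units, we obtain

$$\dot w_u=\Gamma(s)+\varkappa\{(M\pi)_h+O(N\epsilon/\eta)\},\qquad u\in h. \tag{B.4}$$

Subtracting the equation of a unit with zero depth gives $|\dot w_u|\le3\varkappa$. Hence $w_u\le\omega+3\varkappa S=O(\epsilon)$ after $s_0$, and $w\le\mathbf 1$ on all of $[0,S]$.

Before passing to the limit, all depths are thus at most $3/2$ with probability tending to one. On that event $q^-_i\le\alpha^2/q_i^+\le\sqrt\alpha$, so the truncation never acts. This proves (ii).

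Finally, set $t=(s-s_0)\varkappa/\omega$ and $W_g=\min_{u\in g}w_u/\omega$. Primes below denote derivatives in $t$. For small $\epsilon$, almost everywhere,

$$\operatorname{supp}\pi\subset\{g:W_g=0\},\qquad\big|W_h'-W_g'-(M\pi)_h+(M\pi)_g\big|\le\frac\mu2. \tag{B.5}$$

Initially $W_0=0$, the ring depths equal $1/(64N)$, and $W_{\mathsf a}=W_{\mathsf b}=1/2$.

### B.4 Infinitely many phases in bounded time

Suppose $g\in\{0,\dots,N\}$ is the only group with zero depth. By (B.5):

- Its successor has $W'\in[-1,-1/4]$.
- Every other ring group has $W'\in[\mu/2,2\mu]$.
- Groups $\mathsf a$ and $\mathsf b$ have $W'\in[-2,-1/4]$.
- Group $0$ has $W'>0$ if $g\ne0$.

The sum of the ring depths starts at $1/64$ and has derivative at most $-1/4+2\mu N=-1/8$. Consecutive intervals of this kind therefore have total length at most $1/8$. During them $W_{\mathsf a},W_{\mathsf b}\ge1/4$. Each interval must end with $g^+$ reaching zero.

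For a short time afterward, $\pi$ is supported on $\{g,g^+\}$, and

$$(M\pi)_g-(M\pi)_{g^+}=M_{gg^+}\pi_{g^+}+\tfrac12\pi_g\ge\mu.$$

So $W_g$ immediately becomes positive, and $g^+$ is the only group at zero.

By induction, there are phases $0,1,2,\dots$ with active groups $0,1,\dots,N,1,\dots$. They accumulate at a time $t_\infty\le1/8$. Let $l_i$ be the length of phase $i$. The group that ends phase $i\ge1$ gained depth at least $\mu l_{i-1}/2$ in the previous phase, and it descends at speed at most one. Hence

$$l_i\ge(\mu/2)^il_0>0. \tag{B.6}$$

### B.5 Exact arithmetic on depth differences

For $g\in\{1,\dots,N,*\}$, consider $w_{T_g}-w_{U_g}$. For a ring index, anchor and schedule rows assign the same $(\xi,\zeta)$ to both units. Their contributions to this difference cancel exactly in (B.2).

For $g=*$, they cancel as long as $\mathsf a$ and $\mathsf b$ have zero mass. This is because the laws of both row types are invariant under exchanging these two groups.

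On a logic row, write $\rho=\varsigma_j\varrho$, where

$$\varrho=\varrho_0+\sum_g\frac{1+\tau_g}2\theta_g\in[0,4]$$

and $\varrho_0$ is independent of $(j,\tau)$. In (B.2), the unit $T_g$ receives $\frac{1+\tau_g}2\phi(\varsigma_j^2\varrho)$ and $U_g$ receives $\frac12\phi(\varsigma_j^2\varrho)$.

Let $o_g$ be $w_{T_g}-w_{U_g}$ multiplied by a suitable positive constant, the same for all $g$. Then $o(0)=0$. Until $\mathsf a$ or $\mathsf b$ activates,

$$o_g'=\langle\Psi_g\rangle,\qquad\Psi_g=2\sum_j|\lambda_j|\,\mathbb E[\tau_g\phi(\varsigma_j^2\varrho)\mid j]. \tag{B.7}$$

Define

$$\overline\phi(v)=\sum_j|\lambda_j|\phi(\varsigma_j^2v),\qquad\widetilde\phi(v)=\sum_j\lambda_j\phi(\varsigma_j^2v).$$

The derivative of $\overline\phi$ lies in $[1,2]$ on $[0,4]$. By (5.2) and the power series of $\phi$, we have $0<\widetilde\phi(v)\le2v$ for $0<v\le4$. Also $\langle m\rangle\in[1/2,2]$ by (B.3).

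**Loading the input.** In phase 0, only $T_0$ has mass. Equation (5.3) gives $\Psi_g=Q_{g0}\widetilde\phi(\theta_0)$. At the end of that phase, for some $0<c\le4l_0$,

$$(o_1,\dots,o_N)=c(K-I)Y,\qquad o_*=c\nu(Y_{N-1}-Y_N), \tag{B.8}$$

with $Y=Y^0$. The value of $c$ will not matter.

**One update.** In a phase of ring group $h$, the variable $\varrho$ involves only the sign $\tau_h$. Any function of one sign is affine in it. Therefore

$$\Psi_g=Q_{gh}\Psi_h,\qquad\Psi_h=\mathbb E\{\overline\phi(\varrho_0+\theta_h)-\overline\phi(\varrho_0)\}\in[\theta_h,2\theta_h].$$

So $o$ moves along the column $Q_{\cdot h}$. There are three cases.

- Where $o_h>0$, the unit $T_h$ has zero mass, and $o'=0$.
- Where $o_h=0$, we have $o_h'=0$ almost everywhere, and again $o'=0$.
- Where $o_h<0$, the unit $U_h$ has zero mass, and $o_h'\ge1/2$.

Provided the phase lasts at least $2(o_h)_-$, its effect is exactly

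$$o\leftarrow o+(o_h)_-Q_{\cdot h}.$$

Under (B.8), this is the update (5.1).

**Every update finishes.** Put $\mathcal V=\sum_{g=1}^N(o_g)_-$. After phase 0, $\mathcal V\le4\nu l_0$. An update of size $v=(o_h)_-$ decreases $\mathcal V$ by at least $(1-\nu)v$. The sizes in one sweep thus sum to at most twice the starting value of $\mathcal V$.

Each coordinate is nonnegative just after its own update. Any negative part remaining at the end of the sweep comes from later updates, whose total effect is at most $\nu$ times their size. A sweep therefore multiplies $\mathcal V$ by at most $2\nu$. Inductively, throughout sweep $i\ge0$,

$$2\mathcal V\le8\nu(2\nu)^il_0\le(\mu/2)^{(i+1)N}l_0.$$

By (B.6), every phase of that sweep is long enough.

Letting $i\to\infty$ gives $\mathcal V(t_\infty)=0$. By Lemma 5.1,

$$o_*(t_\infty)<0\quad\text{if }n\in\mathsf A,\qquad o_*(t_\infty)>0\quad\text{if }n\in\mathsf B. \tag{B.9}$$

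### B.6 Preserving and amplifying the answer

Let $t^*$ be the first time after $t_\infty$ at which one of $W_0,W_{\mathsf a},W_{\mathsf b}$ vanishes. Until then, $\pi$ is supported on the ring, so $(M\pi)_g\in[-1/2,\mu]$ for each ring group. Equation (B.5) gives $W_0'>0$ and $W_{\mathsf a}',W_{\mathsf b}'\le-1/4$. The latter bound also held before $t_\infty$. Thus $t^*\le2$, and $\mathsf a$ or $\mathsf b$ reaches zero at $t^*$.

Several ring groups may be active together on $[t_\infty,t^*]$. We show that they do not change $o_*$. On this interval $\theta_0=\theta_*=0$, so $\Psi_g=2\mathbb E[\tau_g\overline\phi(\varrho)]$.

Expand this expectation using (5.3). The uniform part is at least $\theta_g$. Each remaining term involves a nonconstant sign monomial $\tau_g\tau_h\tau_{h'}$. Averaging over a sign that occurs in it bounds the term in absolute value by $2|Q_{hh'}|\sum_i\theta_i$. Hence

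$$\Psi_g\ge\theta_g-8\nu\sum_{i=1}^N\theta_i.$$

Since $\theta_g=0$ wherever $o_g>0$, almost everywhere

$$\mathcal V'=-\sum_{1\le g\le N:\ o_g\le0}o_g'\ \le\ -(1-8N\nu)\sum_{i=1}^N\langle\theta_i\rangle.$$

We have $8N\nu<1$, $\mathcal V\ge0$ and $\mathcal V(t_\infty)=0$. All $\theta_i$ must therefore vanish on this interval. Consequently $\Psi_*=0$, and $o_*(t^*)=o_*(t_\infty)$.

Let $n\in\mathsf A$. By (B.9), $W_{\mathsf a}(t^*)=0<W_{\mathsf b}(t^*)$. As long as $W_{\mathsf b}>0$, every $g\in\{0,\dots,N\}$ satisfies

$$(M\pi)_g-(M\pi)_{\mathsf a}\ge\tfrac12.$$

These groups have positive depth after $t^*$, leaving $\mathsf a$ as the only active group. Then $W_{\mathsf b}'\ge1-\mu/2>0$, so this situation persists.

By (B.3), $\|\langle q\rangle_s-e_{\mathsf a}\|_1=O(\epsilon^2)$ for almost every $s\ge s_0+2\omega/\varkappa$. This threshold is $O(N\epsilon^{-5})$, while $S=\epsilon^{-6}$. Therefore

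$$\Big\|\frac1S\int_0^S\langle q\rangle_s\,ds-e_{\mathsf a}\Big\|_1=O(N\epsilon)<0.01.$$

The bound holds almost surely in every subsequential limit, and the negative channel tends to zero. This proves (iii) for $n\in\mathsf A$. The case $n\in\mathsf B$ is symmetric. None of the smallness requirements on $\epsilon$ involved $n$. □

## C Proof of the fixed-step limit

We treat the signed model. On the positive slice, delete the negative channels. Constants may depend on the data and on $B$.

### C.1 Chains on a face

Lift each row to $\widetilde x=(x,-x)$, and put $\widetilde H=\mathbb E[\widetilde x\widetilde x^\top]$. Choose a bounded $C^2$ function $\psi$ with

$$\psi(t)=e^t\ \text{ whenever } e^t\le B+1,\qquad0<\psi'\le C,\qquad|\psi''|\le C\psi'.$$

For a set $F$ of channels, the *$F$-chain* has state $\Theta=(\theta,Z)\in\mathbb R^{2d}\times\mathbb R^d$. It sets $q_i=\psi(\theta_i)\mathbf 1\{i\in F\}$ and updates

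$$\theta\leftarrow\theta+2\log\{\mathbf 1-\eta\widetilde x(\widetilde x^\top q-y)\},\qquad Z\leftarrow Z+2\eta(q^+-q^-).$$

For small $\eta$, all increments are $O(\eta)$. The *full chain* uses all channels and starts at $(-L\mathbf 1,0)$. It agrees with SGD on the localization event, because $\max(q_i^+,q_i^-)\le|\beta_i|+\alpha$.

Call $F$ *admissible* if it contains at most one channel of each coordinate. Then $\widetilde H_{FF}\succ0$. We use the following case of the theorem of Güntürk & Thao (2019).

*For finitely many linear subspaces of a finite-dimensional inner-product space, there is a constant $C$ such that every sequence obtained by orthogonal projections onto them, in any order, satisfies $\sum_j\|v_{j+1}-v_j\|\le C\|v_0\|$.*

**Lemma C.1 (Nonexpansive blocks).** *There are an integer $m$ and $\eta_0>0$ such that, for $\eta\le\eta_0$, every admissible $F$ has a strictly convex norm $\mathsf N$ with the following property. Two $F$-chains driven by the same rows satisfy*

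$$\mathbb E\,\mathsf N(\Theta_m-\Theta_m')\le\mathsf N(\Theta_0-\Theta_0').$$

*Proof.* On $\mathbb R^F$, let $P_iv=v-v_i\widetilde H_{Fi}/\widetilde H_{ii}$. This is the orthogonal projection onto $\{v_i=0\}$ for the inner product given by $\widetilde H_{FF}^{-1}$. Define

$$\ell(v)=\sup\sum_{j\ge0}\frac{|(P_{i_{j-1}}\cdots P_{i_0}v)_{i_j}|}{\widetilde H_{i_ji_j}},$$

where the supremum runs over finite index sequences. The quoted theorem makes $\ell$ finite. It is a seminorm, and $\ell(P_iv)\le\ell(v)-|v_i|/\widetilde H_{ii}$.

Suppose $\delta_i=D_iv_i$ with $0\le D_i\le C$. For small $t>0$, the vector $v-t\widetilde H_{FF}\delta$ is a convex combination of $v$ and the $P_iv$, with weight $tD_i\widetilde H_{ii}$ on $P_iv$. Hence

$$\ell(v-t\widetilde H_{FF}\delta)\le\ell(v)-t\|\delta\|_1. \tag{C.1}$$

Put $\Delta_k=\Theta_k-\Theta_k'$ and $\delta_k=q_k-q_k'$. By the mean value theorem, $\delta_{k,i}=D_i\Delta_{k,i}$ on $F$, with $0\le D_i\le C$. The increment of $\Delta_k$ is $O(\eta\|\delta_k\|)$. Its $\theta$-part is

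$$-2\eta\widetilde x\widetilde x^\top\delta_k+O(\eta^2\|\delta_k\|).$$

Because $|\psi''|\le C\psi'$, a common shift of size $O(\eta)$ multiplies $\psi(t)-\psi(t')$ by $1+O(\eta)$. It follows that $\|\delta_{k+1}-\delta_k\|=O(\eta\|\delta_k\|)$. For small $m\eta$, independence of the rows now gives

$$(\Delta_m)_F=(\Delta_0)_F-2m\eta\widetilde H_{FF}\delta_0+e,\qquad\mathbb E\|e\|\le C(\sqrt m\,\eta+m^2\eta^2)\|\delta_0\|_1.$$

Choose $m$ large and then $\eta_0$ small. By (C.1),

$$\mathbb E\,\ell((\Delta_m)_F)\le\ell((\Delta_0)_F)-m\eta\|\delta_0\|_1.$$

Also $\|\Delta_m\|_2\le\|\Delta_0\|_2+C_1m\eta\|\delta_0\|_1$ for a constant $C_1$. The norm $\mathsf N(\Delta)=\|\Delta\|_2+C_1\ell(\Delta_F)$ has the required properties. □

### C.2 A velocity for every face

**Lemma C.2.** *For admissible $F$ and $\eta\le\eta_0$, let $X_n$ be the $F$-chain after $nm$ steps, started at zero. Then $X_n/n$ converges in $L^1$ to a deterministic vector $v_F$.*

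*Proof.* By Lemma C.1, the mean of the chain after any number of blocks is a $1$-Lipschitz function of its starting point in the norm $\mathsf N$. The Doob martingale of $X_n$ therefore has bounded increments. Hence

$$\mathbb E\,\mathsf N(X_n-\mathbb EX_n)\le C\sqrt n. \tag{C.2}$$

Put $a_n=\mathbb E\,\mathsf N(X_n)$. For $j\le n$, start a second chain from zero at block $n-j$, using the same rows. Its final value $X'$ has the law of $X_j$. Lemma C.1 gives $\mathbb E\,\mathsf N(X_n-X')\le a_{n-j}$. Thus $a_n$ is subadditive, and $a_n/n\to a\ge0$.

For $\varepsilon>0$, the sequence $a_n-(a-\varepsilon)n$ tends to infinity. At each of its arbitrarily large record times $n$,

$$a_n-a_{n-j}\ge(a-\varepsilon)j\qquad(j\le n).$$

Let $f$ be a random linear functional of dual norm at most one with $f(X_n)=\mathsf N(X_n)$. Then

$$\mathbb Ef(X')\ge a_n-a_{n-j}\ge(a-\varepsilon)j.$$

By (C.2), the functional $\bar f=\mathbb Ef$ satisfies $\bar f(\mathbb EX_j)\ge(a-\varepsilon)j-C\sqrt j$ for all $j\le n$. Let $n\to\infty$ and $\varepsilon\downarrow0$. Compactness gives one functional $\bar f$ of dual norm at most one such that

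$$\bar f(\mathbb EX_j)\ge aj-C\sqrt j\quad\text{for all }j.$$

Every limit point $v$ of $\mathbb EX_j/j$ therefore satisfies $\mathsf N(v)\le a\le\bar f(v)$. Strict convexity allows only one such vector. Equation (C.2) completes the proof. □

### C.3 Continuation

*Proof of Theorem 6.1.* Let $Y^\alpha(s)=\Theta_{k(s)}/L$ for the full chain. These paths are uniformly Lipschitz up to $O(1/L)$. Let $s^*$ be the supremum of times $s\le S$ such that they converge in probability, uniformly on $[0,s]$, to a deterministic path. Equicontinuity extends the convergence to $[0,s^*]$.

Suppose $s^*<S$, and write $Y=(-w,z)$ for the limit at $s^*$. Localization gives $w\ge0$. The product bound gives $w_i^++w_i^-\ge2$. Hence the zero set $F$ of $w$ is admissible.

When $Y^\alpha(s^*)$ is close to $Y$, bounded increments keep all channels outside $F$ below $\alpha^c$ on $[s^*,s^*+t_0]$, for fixed $c,t_0>0$. On this event, compare the full chain with the $F$-chain started at $LY$ and driven by the same rows. Their initial distance is $o_{\mathbb P}(L)$.

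Within one block, the omitted channels cause an error $O(\alpha^c)$. By Lemma C.1, the conditional expected distance grows by at most $O(L\alpha^c)$ over the whole interval.

The $F$-coordinates of $LY$ vanish, and the other coordinates do not affect increments. The comparison chain is thus a translate of the chain in Lemma C.2. Therefore

$$Y^\alpha(s^*+t)\xrightarrow{\ \mathbb P\ }Y+\frac{t\,v_F}{2m\eta}\qquad(0\le t\le t_0),$$

uniformly by equicontinuity. This contradicts the definition of $s^*$.

So $(w^\pm,z)$ converges on $[0,S]$. The same argument at any $s<S$ gives the stated affine continuation. Equation (3.2) transfers both conclusions to the clocks. □
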